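# A short proof of Georgiev's theorem on submonotone mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

P. Georgiev proved that a strictly submonotone mapping from a Banach space to its dual is locally bounded in the interior of its domain and that, if the space is Asplund, it is single-valued and norm to norm upper semicontinuous on a dense $G_\delta$ subset of this interior. We prove both assertions directly from the definitions, using only the theorems of Baire and Banach–Steinhaus. The second assertion is obtained for all submonotone mappings on Asplund spaces, without assuming strictness or a closed graph.

## 0 Introduction

Let $E\neq\{0\}$ be a real Banach space with dual $E^*$. For a multivalued mapping $T:E\to E^*$ write $D(T)=\{x:T(x)\ne\emptyset\}$ and $T(V)=\bigcup_{x\in V}T(x)$. The mapping is *monotone* if $\langle x_1-x_2,y_1-y_2\rangle\ge0$ for all pairs $(x_1,y_1)$, $(x_2,y_2)$ in its graph.

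We call $T$ *locally bounded* at $x$ if $T(V)$ is bounded for some neighbourhood $V$ of $x$. By a theorem of Rockafellar [10], a monotone mapping has this property throughout $\operatorname{int}D(T)$.

Kenderov [7] showed that on an Asplund space a monotone mapping is also single-valued and norm to norm upper semicontinuous on a dense $G_\delta$ subset of $\operatorname{int}D(T)$. Here $E$ is *Asplund* if each continuous convex function on an open convex subset of $E$ is Fréchet differentiable on a dense $G_\delta$ subset of its domain. Norm to norm *upper semicontinuity* at $x$ means that each norm open set containing $T(x)$ contains $T(V)$ for some neighbourhood $V$ of $x$.

Georgiev [4] carried Spingarn's submonotone mappings [11] over to Banach spaces and extended both results as follows.

**Theorem** ([4], Theorems 2.4 and 3.4). *Let $T:E\to E^*$ be strictly submonotone. Then*

*a) $T$ is locally bounded at every point of $\operatorname{int}D(T)$;*

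*b) if $E$ is Asplund, $T$ is single-valued and norm to norm upper semicontinuous on a dense $G_\delta$ subset of $\operatorname{int}D(T)$.*

In [4], part a) is derived from a theorem of Kenderov on almost lower semicontinuity, a separation lemma and an estimate on two opposite cones. Part b) is derived from a). One takes a maximal extension of $T$ by Zorn's lemma, shows by weak\* compactness that it is weak\* upper semicontinuous, and applies a theorem of Christensen and Kenderov [1] on duals with the Radon–Nikodým property. Our references are to the preprint of [4]; we have not compared the proofs in the journal version. For a later generalization of submonotonicity see [2].

In this note a) and b) are proved independently of each other, and none of these tools is needed. Part a) is one application of the Banach–Steinhaus theorem (Theorem 2.2). Part b) follows from one inequality (Lemma 1.3), used first to bound $T$ on an open set and then to make its oscillation small on a smaller one. The Asplund hypothesis is used only to find a point of differentiability of a support function. This gives b) for every submonotone mapping (Theorem 3.1), whereas Remark 3.5 of [4] requires a weak\* closed graph in that case. The other results of [4] are not treated here.

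The methods come from the theory of monotone operators and are credited where they are used. Our contribution is to show that they apply to a submonotone mapping as it stands, so that no extension with a closed graph has to be constructed.

## 1 Preliminaries

Let $S$ be the unit sphere of $E$, $B^*$ the closed unit ball of $E^*$, and $B(x_0;\delta)$ the open ball with centre $x_0$ and radius $\delta$. For $e\in S$ and $\delta>0$ put
$$U(x_0,e,\delta)=\Big\{x\in E:\ 0<\|x-x_0\|<\delta,\ \Big\|\frac{x-x_0}{\|x-x_0\|}-e\Big\|<\delta\Big\}.$$
This set is open and contains $x_0+te$ for $0<t<\delta$. The following two definitions are those of [4].

**Definition 1.1** *$T$ is submonotone at $x_0$ if, given $e\in S$ and $\epsilon>0$, one can find $\delta>0$ such that*
$$\langle x-x_0,y-y_0\rangle>-\epsilon\|x-x_0\|$$
*for all $x\in U(x_0,e,\delta)$, $y\in T(x)$ and $y_0\in T(x_0)$.*

**Definition 1.2** *$T$ is strictly submonotone at $x_0$ if, given $e\in S$ and $\epsilon>0$, one can find $\delta>0$ such that*
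$$\langle x_1-x_2,y_1-y_2\rangle>-\epsilon\|x_1-x_2\|$$
*for all $x_1,x_2\in B(x_0;\delta)$ with $x_1-x_2\in U(0,e,\delta)$ and all $y_i\in T(x_i)$, $i=1,2$.*

When no point is named, the property is required at every point. The choice $x_2=x_0$ shows that a strictly submonotone mapping is submonotone.

The next computation appears in [4], Theorem 1.6 a), under a boundedness hypothesis. We avoid that hypothesis by keeping $\|y\|$ in the error term. For bounded mappings the conclusion is essentially the hyperplane minimality of Giles and Moors [5].

**Lemma 1.3** *Let $T$ be submonotone on an open set $V$, and let $y_0\in T(V)$, $e\in S$, $\epsilon>0$. Then there is a non-empty open set $W\subset V$ such that*
$$\langle e,y\rangle\ge\langle e,y_0\rangle-\epsilon(1+\|y\|)\qquad\text{for every }y\in T(W).\tag{1.1}$$

**Proof.** Choose $x_0\in V$ with $y_0\in T(x_0)$. Take $\delta$ from Definition 1.1 for $e$ and $\epsilon/2$, so small that $\delta(1+\|y_0\|)\le\epsilon/2$ and $W:=U(x_0,e,\delta)\subset V$. If $x\in W$, $y\in T(x)$ and $u=(x-x_0)/\|x-x_0\|$, then
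$$\langle e,y-y_0\rangle=\langle u,y-y_0\rangle+\langle e-u,y-y_0\rangle\ge-\frac\epsilon2-\delta\|y_0\|-\delta\|y\|\ge-\epsilon(1+\|y\|).\qquad∎$$

## 2 Local boundedness of submonotone mappings

A submonotone mapping need not be locally bounded at every interior point of its domain ([4], Example 1.3), but it is so on a dense open subset of the interior ([4], Theorem 2.2). As in [4], we follow Kenderov's idea of passing from a dense set to an open one. With Lemma 1.3, the Baire theorem is enough for this.

**Theorem 2.1** *Let $T:E\to E^*$ be submonotone on $\operatorname{int}D(T)$. Then every non-empty open set $O\subset D(T)$ contains a non-empty open set $V$ with $T(V)$ bounded.*

**Proof.** The sets $A_n=\{x\in O:T(x)\cap nB^*\ne\emptyset\}$, $n\ge1$, cover $O$. By the Baire theorem, some $A_n$ is dense in a non-empty open set $V\subset O$.

Let $y_0\in T(V)$, $e\in S$ and $\epsilon>0$. The set $W$ of Lemma 1.3 meets $A_n$, so (1.1) holds for some $y$ with $\|y\|\le n$. Hence $\langle e,y_0\rangle\le n+\epsilon(1+n)$. Since $e$ and $\epsilon$ are arbitrary, $\|y_0\|\le n$. ∎

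We turn to part a) of Georgiev's theorem, for which strict submonotonicity is needed only at the point in question. The rescaling below is a standard device for monotone operators; see Fitzpatrick, Hess and Kato [3].

**Theorem 2.2** *If $T:E\to E^*$ is strictly submonotone at $x_0\in\operatorname{int}D(T)$, then $T$ is locally bounded at $x_0$.*

**Proof.** Otherwise there are $x_n\to x_0$ and $y_n\in T(x_n)$ with $\|y_n\|\to\infty$. Put $c_n=1+\|x_n-x_0\|\,\|y_n\|$.

Fix $e\in S$ and take $\delta$ from Definition 1.2 for $e$ and $\epsilon=1$. Choose $t\in(0,\delta)$ with $z:=x_0+te\in D(T)$, and choose $w\in T(z)$. Since $z-x_n\to te\in U(0,e,\delta)$, the definition applies to the points $z,x_n$ for all large $n$. It gives $\langle z-x_n,y_n\rangle\le(1+\|w\|)\|z-x_n\|\le\delta(1+\|w\|)$, and therefore
$$t\langle e,y_n\rangle\le\delta(1+\|w\|)+\|x_n-x_0\|\,\|y_n\|.$$
Thus $\sup_n\langle e,y_n/c_n\rangle<\infty$ for every $e\in S$. As $S=-S$, the Banach–Steinhaus theorem shows that the sequence $(y_n/c_n)$ is bounded. This is impossible, because
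$$\frac{c_n}{\|y_n\|}=\frac1{\|y_n\|}+\|x_n-x_0\|\to0.\qquad∎$$

## 3 Submonotone mappings in Asplund spaces

Kenderov's theorem can be proved by finding an open set which the monotone operator maps into a small weak\* slice of its range (see [7] and [9], Chapter 2). Lemma 1.3 lets us do the same for a submonotone mapping. The estimate showing that the slice is small is Šmulyan's, in the form used by Namioka and Phelps [8], and we include it in the proof.

**Theorem 3.1** *Let $E$ be an Asplund space and let $T:E\to E^*$ be submonotone on $G=\operatorname{int}D(T)$. Then $T$ is single-valued and norm to norm upper semicontinuous at each point of a dense $G_\delta$ subset of $G$.*

**Proof.** For $\epsilon>0$ let $G_\epsilon$ be the union of all open sets $W\subset G$ with $\operatorname{diam}T(W)\le6\epsilon$. We claim that the open set $G_\epsilon$ is dense in $G$.

By Theorem 2.1, any non-empty open subset of $G$ contains a non-empty open set $V$ with $T(V)\subset nB^*$ for some $n$. The function
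$$\sigma(h)=\sup\{\langle h,y\rangle:y\in T(V)\},\qquad h\in E,$$
is convex and Lipschitz. Since $E$ is Asplund, $\sigma$ is Fréchet differentiable at some non-zero point. By positive homogeneity it then has a Fréchet derivative $p$ at some $e\in S$. Choose $r>0$ such that
$$\sigma(e+h)-\sigma(e)-\langle h,p\rangle\le\epsilon r\qquad\text{whenever }\|h\|\le r.\tag{3.1}$$

Take $y_0\in T(V)$ with $\langle e,y_0\rangle\ge\sigma(e)-\epsilon r$. Lemma 1.3, with $\epsilon r/(1+n)$ in place of $\epsilon$, gives a non-empty open set $W\subset V$ such that
$$\langle e,y\rangle\ge\sigma(e)-2\epsilon r\qquad\text{for every }y\in T(W).\tag{3.2}$$
For $y\in T(W)$ and $\|h\|\le r$ we have $\langle e+h,y\rangle\le\sigma(e+h)$, so (3.1) and (3.2) yield
$$\langle h,y-p\rangle\le\sigma(e+h)-\langle e,y\rangle-\langle h,p\rangle\le3\epsilon r.$$
Hence $T(W)\subset p+3\epsilon B^*$. Thus $W\subset G_\epsilon$, and the claim is proved.

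By the Baire theorem, $\Gamma=\bigcap_{k\ge1}G_{1/k}$ is a dense $G_\delta$ subset of $G$. Each $x\in\Gamma$ has neighbourhoods whose images under $T$ have arbitrarily small diameter. These images contain the non-empty set $T(x)$. So $T(x)$ is a single point, and $T$ is norm to norm upper semicontinuous at $x$. ∎

Since strictly submonotone mappings are submonotone, Theorems 2.2 and 3.1 give both parts of Georgiev's theorem.

**Remark 3.2** Theorem 3.1 covers mappings to which neither Theorem 3.4 nor Remark 3.5 of [4] applies, even after an extension. On $\mathbf R$, let $T(x)=|\sin(1/x)|$ for $x>0$ and $T(x)=0$ for $x\le0$. This mapping is submonotone at $0$ because $xT(x)\ge0$ and $T(0)=0$, and elsewhere because it is continuous. It drops from $1$ to $0$ in every right neighbourhood of $0$, so no extension of it is strictly submonotone. An extension with closed graph has $1$ among its values at $0$ and $0$ among its values at each point $1/(k\pi)$, $k\ge1$, so it is not submonotone at $0$.

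**Remark 3.3** The Asplund hypothesis in Theorem 3.1 cannot be weakened. The subdifferential of a continuous convex function is monotone, and it is single-valued and norm to norm upper semicontinuous exactly at the points of Fréchet differentiability ([9], Chapter 2). For an abstract treatment of such continuity results by means of minimal weak\* usco correspondences, see Jokl [6].
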